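# Rate of convergence of space decomposition methods without an upper bound on the second derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** The additive and multiplicative space decomposition algorithms of Espedal and Tai, with exact subspace solves, are studied for twice differentiable convex functionals of superlinear growth. We prove that the additive algorithm converges linearly from its first step if, on a sublevel set, the squared Newton decrements of the subspaces control the energy error. No upper bound or modulus of continuity is required of the second derivative. The same holds for the multiplicative algorithm with two subspaces, and with any number of subspaces under an additional one-sided monotonicity inequality. The constants depend on the number of subspaces. In finite dimensions, with positive definite Hessians and the same monotonicity inequality, the worst-case speed of each algorithm is comparable to that of its worst linearisation. This covers convex polynomials of bounded degree with positive definite Hessians, and an example shows that the comparison fails without the inequality. An application to quasilinear elliptic problems with unbounded coefficients is given.

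*Key words.* Space decomposition, Schwarz method, convex minimisation, Newton decrement.

## 1. Introduction

This paper estimates the speed of nonlinear space decomposition methods using second derivatives at single points, with no control of how they vary.

Espedal and Tai [5] minimise a convex functional $F$ over $V=V_1+\dots+V_m$. They assume that $F'$ is strongly monotone with constant $K$ and Lipschitz with constant $L$, that the decomposition is stable with constant $C_1$, and that the interaction of the subspaces is bounded. Their Theorems 3.1 and 4.1 each have two parts. For quadratic $F$ the energy norm can be used, so $K$ and $L$ disappear. For other, three times differentiable, $F$ the estimate is asymptotic and is expressed through constants measured in one fixed norm.

We use instead the energy norm of $F''(y)$, which changes with $y$. Let $N(y)^2$ be the sum of the squared Newton decrements of $F$ at $y$ in the subspaces. For twice differentiable convex $F$ of superlinear growth, our main hypothesis is
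$$N(y)^2\ge\mu\,\bigl(F(y)-\min F\bigr)\tag{1.1}$$
on a sublevel set. It follows from the assumptions of [5], but $\mu$ can stay bounded below while $L/K$ tends to infinity.

A Newton decrement only predicts a decrease of energy. If $F''$ varies quickly, an exact subspace solve may gain arbitrarily little of the predicted amount. Lemma 3.2 overcomes this: if all exact solves gain little at $x$, then all decrements are small at *another* point $y$ of nearly the same energy.

It follows that (1.1) gives linear convergence of the additive algorithm (Theorem 3.1). The multiplicative algorithm converges linearly too if $m=2$, or if the first monotonicity assumption of [5] holds in the variable energy norm (Theorem 4.1). Under that assumption, for finite-dimensional problems with positive definite Hessians, Theorem 5.1 bounds the worst nonlinear rate from both sides by a purely linear quantity. In this sense it extends the quadratic part of the theorems of [5] to polynomials of any degree.

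Global estimates were obtained after [5] by Tai and Xu [17], Badea [1], Chen, Hu and Wise [2], Park [13], and Jiang, Park and Xu [8]. These works bound the growth of $F$ or $F'$ from above over steps of finite length. Park [14] removed the dependence on the nonlinearity for semilinear problems by using their structure. In [15] he extended the Xu–Zikatanov identity [18] to composite quadratic problems, expressing the sharp factor through a variational problem over nonlinear sweeps. Asymptotic results are given by Dryja and Hackbusch [3] and, for the $p$-Laplacian, by Lee and Park [10].

The closest global result we know in variable Hessian norms concerns the randomised subspace Newton method of Gower, Kovalev, Lieder and Richtárik [7]; see also [9]. It assumes both relative convexity and relative smoothness. Our condition (2.5) is a form of the first, and we never assume the second. Inequality (1.1) is a variable-metric form of Polyak's inequality [16]. To our knowledge, its sufficiency without a smoothness constant is new.

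The weaker hypothesis has a cost. Under the assumptions of [5], our additive estimate has the same dependence on $L$, $K$ and $C_1$ as that of [13], but loses a factor of order $m\log m$. Proposition 5.3 shows that a factor $m^{1-o(1)}$ is unavoidable under (1.1). Nonsmooth terms and inexact solves are not treated.

## 2. The problem and the algorithms

Let $V$ be a reflexive Banach space, and let
$$V=V_1+\dots+V_m,\qquad m\ge2,$$
with closed subspaces $V_i$. Throughout, $F:V\to\mathbb R$ is convex, continuous and twice Gâteaux differentiable, and $F(v)/\|v\|_V\to\infty$ as $\|v\|_V\to\infty$. The problem
$$\min_{v\in V}F(v)\tag{2.1}$$
and the subproblems below then have solutions. If there are several, any one may be taken.

**Algorithm 2.1** (additive).

*Step 1.* Fix $u^0\in V$ and numbers $\alpha_i>0$ with $\sum_i\alpha_i\le1$.

*Step 2.* Given $u^n$, let $x_i$ minimise $F$ over $u^n+V_i$, for $i=1,\dots,m$.

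*Step 3.* Put $u^{n+1}=u^n+\sum_i\alpha_i(x_i-u^n)$ and return to Step 2.

**Algorithm 2.2** (multiplicative).

*Step 1.* Fix $u^0\in V$.

*Step 2.* Given $x_0=u^n$, let $x_i$ minimise $F$ over $x_{i-1}+V_i$, for $i=1,\dots,m$ in turn.

*Step 3.* Put $u^{n+1}=x_m$ and return to Step 2.

These are the algorithms of [5], written as in its Remark 2.1. Let $u$ solve (2.1), let $\alpha_{\min}$ and $\alpha_{\max}$ be the smallest and largest $\alpha_i$, and put
$$E(v)=F(v)-F(u),\qquad E_n=E(u^n),\qquad D(w,v)=F(w)-F(v)-\langle F'(v),w-v\rangle .$$

For $y\in V$ write $\|v\|_y^2=\langle F''(y)v,v\rangle$. This may vanish for some $v\neq 0$. The Newton decrement $N_i(y)$ is the least $c\ge0$ such that
$$|\langle F'(y),v\rangle|\le c\,\|v\|_y\qquad\forall v\in V_i,\tag{2.2}$$
with $N_i(y)=\infty$ if there is no such $c$. When the Newton correction in $V_i$ exists, $N_i(y)$ is its energy norm. We set
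$$N(y)^2=\sum_{i=1}^mN_i(y)^2,\qquad c_m=160\,m\log(2m).\tag{2.3}$$

Two conditions will be used, each only where stated. The first is that, for some $\mu\in(0,1]$,
$$N(y)^2\ge\mu E(y)\qquad\text{whenever }E(y)\le2E_0.\tag{2.4}$$
The second is that, for some $k\in(0,1]$,
$$\langle F'(w)-F'(y),w-y\rangle\ge k\,\|w-y\|_y^2\qquad\forall w,y\in V.\tag{2.5}$$
Neither involves the norm of $V$.

**Remark 2.1.** Suppose that for each $y$ with $E(y)\le 2E_0$ there are $v_i\in V_i$ with
$$y-u=\sum_iv_i,\qquad \sum_i\|v_i\|_y^2\le\Gamma\,\langle F'(y),y-u\rangle.\tag{2.6}$$
Then $e^2=\langle F'(y),y-u\rangle$ satisfies $e^2\le N(y)\sqrt\Gamma\,e$ whenever $N(y)$ is finite. Since $E(y)\le e^2$, condition (2.4) holds with $\mu=\min\{1,1/\Gamma\}$. Thus only the error has to be decomposed, and only a quadratic form has to be estimated.

**Remark 2.2.** Assumptions (2.6) and (2.8) of [5] are
$$\langle F'(w)-F'(v),w-v\rangle\ge K\|w-v\|_V^2,\qquad \|F'(w)-F'(v)\|_{V'}\le L\|w-v\|_V,$$
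and the existence of decompositions with $\sum_i\|v_i\|_V^2\le C_1^2\|v\|_V^2$. They imply $\|v\|_y^2\le L\|v\|_V^2$. Hence our (2.6) holds with $\Gamma=LC_1^2/K$, and (2.5) holds with $k=K/L$. The squared error measure of [5], $\langle F'(u^n),u^n-u\rangle$, then lies between $E_n$ and $(2L/K)E_n$.

## 3. Convergence of the additive algorithm

**Theorem 3.1.** *Algorithm 2.1 has the following properties.*

(a) *Let $\omega(\varepsilon)=\inf\{N(y)^2:\ \varepsilon/2\le E(y)\le2\varepsilon\}$. Whenever $E_n>0$,*
$$E_{n+1}\le E_n-\frac{\alpha_{\min}}{c_m}\min\Bigl\{\frac{E_n}2,\ \omega(E_n)\Bigr\}.$$

(b) *If (2.4) holds, then*
$$E_{n+1}\le\Bigl(1-\frac{\alpha_{\min}\,\mu}{2c_m}\Bigr)E_n\qquad\forall n\ge0.\tag{3.1}$$

(c) *Conversely, suppose that (2.5) holds and that $E_1\le\gamma E_0$ for every $u^0$, with $\gamma<1$. Then $N(y)^2\ge k(1-\gamma)\alpha_{\max}^{-1}E(y)$ for all $y$.*

Under (2.5), therefore, inequality (1.1) on all of $V$ is necessary and sufficient for uniform contraction.

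The proof rests on a lemma which uses neither (2.4) nor (2.5). Denote the gains of the exact solves by
$$\delta_i(x)=F(x)-\min_{x+V_i}F,\qquad S(x)=\sum_{i=1}^m\delta_i(x).$$

**Lemma 3.2.** *For every $x\in V$ there is $y\in V$ such that*
$$|F(y)-F(x)|\le c_mS(x),\qquad N(y)^2\le c_mS(x).$$

The lemma is in the spirit of Ekeland's principle [4]. Its proof applies the familiar penalised maximum argument (compare Omori [12]) to a convex conjugate.

*Proof.* Write $S=S(x)$ and $g=F'(x)$. If $S=0$, then $g$ vanishes on every $V_i$, and we take $y=x$.

Assume $S>0$. Let $x_i$ minimise $F$ over $x+V_i$, and put $b_i=F'(x_i)-g$. Since $F'(x_i)$ vanishes on $V_i$,
$$\langle b_i,v\rangle=-\langle g,v\rangle\qquad\forall v\in V_i.\tag{3.2}$$
As $x-x_i\in V_i$, convexity gives $F(x+v)\ge F(x_i)+\langle F'(x_i),v\rangle$. Equivalently,
$$\langle b_i,v\rangle\le\delta_i(x)+D(x+v,x)\qquad\forall v\in V.\tag{3.3}$$

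*An auxiliary function.* Put $p=2\log(2m)$ and $B=16mpS$. For $t\in\mathbb R^m$ and $v\in V$, define
$$z(t)=\sum_{i=1}^m\frac{1+t_i}{4m}\,b_i,\qquad G(t,v)=\langle z(t),v\rangle-D(x+v,x)-\frac{\langle g,v\rangle^2}{4B},$$
and let $\Phi(t)=\max_vG(t,v)$. The maximum is attained, by concavity, reflexivity and superlinear growth. The function $\Phi$ is finite and convex, hence continuous.

On the cube $[-1,1]^m$, the coefficients in $z(t)$ lie in $[0,1/(2m)]$. So (3.3) gives
$$G(t,v)\le\frac S{2m}-\frac12D(x+v,x)-\frac{\langle g,v\rangle^2}{4B}.$$
Since $G(t,0)=0$, we have $0\le\Phi\le S/(2m)$ on the cube. Moreover, every maximiser $v$ satisfies
$$D(x+v,x)\le\frac Sm,\qquad \langle g,v\rangle^2\le\frac{2BS}m=32pS^2.\tag{3.4}$$

*Choice of $y$.* Let
$$\chi(t)=\frac1p\log\Bigl(\frac1m\sum_{i=1}^m\cosh(pt_i)\Bigr).$$
Differentiation shows that $\partial_i^2\chi\ge0$ and $\sum_i\partial_i^2\chi\le p$. Also $\chi(0)=0$, and $\chi>1-p^{-1}\log(2m)=\frac12$ on the boundary of the cube.

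Thus $\Phi-(S/m)\chi$ is nonnegative at $0$ and negative on the boundary. Its maximum over the cube is attained at an interior point $t^*$. Let $v^*$ maximise $G(t^*,\cdot)$, and put $y=x+v^*$. By (3.4),
$$|F(y)-F(x)|\le\bigl(\sqrt{32p}+1/m\bigr)S\le c_mS.$$

*Second-order information at $y$.* Let $e_i$ be the $i$th unit vector of $\mathbb R^m$. By the choice of $t^*$,
$$\Phi(t^*+\tau e_i)+\Phi(t^*-\tau e_i)-2\Phi(t^*)\le\frac Sm\,\partial_i^2\chi(t^*)\,\tau^2+o(\tau^2).$$
For any $v\in V$, the left side is at least
$$\sum_\pm G(t^*\pm\tau e_i,\,v^*\pm\tau v)-2G(t^*,v^*)=\Bigl(\frac{\langle b_i,v\rangle}{2m}-Q(v)\Bigr)\tau^2+o(\tau^2),$$
where
$$Q(v)=\|v\|_y^2+\frac{\langle g,v\rangle^2}{2B}.$$
Hence $\langle b_i,v\rangle/(2m)-Q(v)\le(S/m)\,\partial_i^2\chi(t^*)$. Apply this to all real multiples of $v$. The discriminant of the resulting quadratic gives
$$\langle b_i,v\rangle^2\le\beta_i^2\,Q(v)\qquad\forall v\in V,\tag{3.5}$$
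where $\beta_i^2=16mS\,\partial_i^2\chi(t^*)$. In particular $\sum_i\beta_i^2\le B$.

*Estimate of the decrements.* Let $v\in V_i$. By (3.2) and (3.5), $\langle g,v\rangle^2\le BQ(v)$. The definition of $Q$ then gives
$$Q(v)\le2\|v\|_y^2.\tag{3.6}$$
The optimality condition for $v^*$ is
$$F'(y)=(1-\sigma)g+z(t^*),\qquad \sigma=\frac{\langle g,v^*\rangle}{2B}.$$
By (3.4), $\sigma^2\le1/(32m^2p)$, so $|\sigma|\le0.06$. From (3.2), (3.5) and (3.6) we obtain
$$N_i(y)\le\sqrt2\,\Bigl(1.06\,\beta_i+\frac1{2m}\sum_j\beta_j\Bigr).$$
Taking the Euclidean norm over $i$ gives $N(y)\le1.56\sqrt{2B}$. Therefore $N(y)^2\le5B=c_mS$. ∎

*Proof of Theorem 3.1.* Let $E(x)>0$, and take $y$ from Lemma 3.2. Either $c_mS(x)\ge E(x)/2$, or $E(y)$ lies between $E(x)/2$ and $2E(x)$. In both cases
$$c_mS(x)\ge\min\{E(x)/2,\ \omega(E(x))\}.\tag{3.7}$$
Under (2.4), this yields
$$S(x)\ge\frac{\mu}{2c_m}E(x)\qquad\text{whenever }E(x)\le E_0.\tag{3.8}$$
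By convexity, $E_n-E_{n+1}\ge\sum_i\alpha_i\delta_i(u^n)\ge\alpha_{\min}S(u^n)$. Parts (a) and (b) follow.

For (c), start from $u^0=y$; we may assume $N(y)<\infty$. Put $h_i=x_i-y$ and $J_i=-\langle F'(y),h_i\rangle$. Since $F'(x_i)$ vanishes on $V_i$, (2.5) and (2.2) give
$$k\|h_i\|_y^2\le J_i\le N_i(y)\|h_i\|_y.$$
Thus $J_i\le N_i(y)^2/k$. Convexity now gives
$$(1-\gamma)E(y)\le E_0-E_1\le\sum_i\alpha_iJ_i\le\frac{\alpha_{\max}}kN(y)^2.\qquad∎$$

## 4. Convergence of the multiplicative algorithm

**Theorem 4.1.** *Assume (2.4). For Algorithm 2.2 and all $n\ge0$, the following hold.*

(a) *If $m=2$, then*
$$E_{n+1}\le\Bigl(1-\frac\mu{2c_2}\Bigr)E_n.$$

(b) *If $m\ge2$ and (2.5) holds, then*
$$E_{n+1}\le\Bigl(1-\frac{k\mu}{26\,m^2c_m}\Bigr)E_n.$$

For (b), the gain of a sweep must be compared with the gains available at its starting point.

**Lemma 4.2.** *If (2.5) holds, then for all $x,v\in V$ and $0\le t\le k/2$,*
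$$D(x+tv,x)\le\frac{4t^2}k\,D(x-v,x).$$

*Proof.* Put $\varphi(\tau)=D(x+\tau v,x)$ and $P=\varphi(-1)$. Since $\varphi$ is convex and nonnegative, $-\varphi'(-\frac12)\le2P$. For $\tau\ge0$, apply (2.5) with $y=x+\tau v$ and $w=x-v/2$:
$$k\varphi''(\tau)\le\frac{\varphi'(\tau)-\varphi'(-\frac12)}{\tau+\frac12}\le2\bigl(\varphi'(\tau)+2P\bigr).$$
Hence $(\varphi'(\tau)+2P)e^{-2\tau/k}$ is nonincreasing. For $\tau\le k/2$ this gives
$$\varphi'(\tau)\le2P(e^{2\tau/k}-1)\le8P\tau/k,$$
and integration completes the proof. ∎

*Proof of Theorem 4.1.* Let $x_0,\dots,x_m$ be the points of one sweep. Since $F'(x_j)$ vanishes on $V_j$,
$$\Delta_j:=F(x_{j-1})-F(x_j)=D(x_{j-1},x_j).$$
Put $\Delta=\sum_j\Delta_j=E_n-E_{n+1}$.

If $m=2$, then $S(x_1)=\Delta_2$. Applying (3.8) at $x_1$, and using $E(x_1)\le E_n$, proves (a).

For (b), put $R_j=D(x_0,x_j)$. Fix $j\ge1$, and write $v=x_{j-1}-x_0$ and $a=F'(x_j)-F'(x_{j-1})$. The definition of $D$ gives
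$$R_j=R_{j-1}+\Delta_j+\langle a,v\rangle$$
and
$$0\le D(x_{j-1}+tv,x_j)=D(x_{j-1}+tv,x_{j-1})+\Delta_j-t\langle a,v\rangle.$$
Take $t=k/(4m)$. Since $x_{j-1}-v=x_0$, Lemma 4.2 yields
$$R_j\le\Bigl(1+\frac1m\Bigr)R_{j-1}+\Bigl(1+\frac{4m}k\Bigr)\Delta_j.$$
As $R_0=0$, it follows that $R_j\le\mathrm e\,(1+4m/k)\Delta\le13m\Delta/k$ for every $j$.

For $w\in V_j$, convexity at $x_j$ gives
$$F(x_0+w)\ge F(x_j)+\langle F'(x_j),x_0-x_j\rangle=F(x_0)-R_j.$$
Thus $\delta_j(x_0)\le R_j$, and $S(x_0)\le13m^2\Delta/k$. Now apply (3.8) at $x_0$. ∎

We do not know whether (2.5) can be omitted from (b) when $m\ge3$.

## 5. Applications to linearised and nonlinear elliptic problems

### 5.1. Comparison with the linearised problems

In this subsection $V$ is finite-dimensional, $F\in C^2(V)$, and every $F''(y)$ is positive definite. Let $P_i^y$ be the projection onto $V_i$ that is orthogonal for $F''(y)$, and put
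$$\lambda=\inf_{y\in V}\lambda_{\min}\bigl(P_1^y+\dots+P_m^y\bigr).$$
This is the usual constant of linear Schwarz theory, taken over all linearisations. Its reciprocal is the best constant in $\sum_i\|v_i\|_y^2\le\lambda^{-1}\|v\|_y^2$; see [18].

Let $\gamma_{\rm add}$ and $\gamma_{\rm mul}$ be the suprema of $E_1/E_0$ for the two algorithms applied to $F-\ell$. The suprema are over all right-hand sides $\ell\in V'$ and all initial values with $E_0>0$.

**Theorem 5.1.** *In this setting, if (2.5) holds, then*
$$\frac{\alpha_{\min}\min\{1,k\lambda\}}{2c_m}\le1-\gamma_{\rm add}\le2\alpha_{\max}\lambda,$$
$$\frac{k\min\{1,k\lambda\}}{26\,m^2c_m}\le1-\gamma_{\rm mul}\le2m\lambda.$$
*Every convex polynomial of degree at most $r$, with $r\ge2$, satisfies (2.5) with $k=(r-1)^{-2}$.*

Since $\lambda\le m$, both gaps are comparable to $\lambda$. For polynomials, the constants depend only on the degree, on $m$ and on the relaxation parameters. They do not depend on the dimension or the coefficients.

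*Proof.* Subtracting $\ell$ changes neither $k$ nor $\lambda$. Let $u$ minimise $F-\ell$, and put
$$h=F''(y)^{-1}(F'(y)-\ell),\qquad e^2=\langle F'(y)-\ell,y-u\rangle.$$
Then $N_i(y)=\|P_i^yh\|_y$, so $N(y)^2\ge\lambda\|h\|_y^2$. By (2.5), $e^2\le\|h\|_y\,e/\sqrt k$. Hence $N(y)^2\ge k\lambda E(y)$. The lower bounds follow from Theorems 3.1 and 4.1, and are trivial if $\lambda=0$.

For the upper bounds, fix $y$, and take $\ell=F'(y)$ and $u^0=y+\tau v$. As $\tau\to0$, the convex functions $w\mapsto\tau^{-2}D(y+\tau w,y)$ converge locally uniformly to $\frac12\|w\|_y^2$. The rescaled iterates and the ratios $E_1/E_0$ therefore converge to those of this quadratic problem.

Omit the index $y$, and let $v$ be a unit eigenvector for the smallest eigenvalue $\lambda_y$ of $\sum_iP_i$. Then $\sum_i\|P_iv\|^2=\lambda_y$. For the additive algorithm,
$$\Bigl\|v-\sum_i\alpha_iP_iv\Bigr\|^2\ge1-2\alpha_{\max}\lambda_y.$$
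For the multiplicative algorithm, put $w_0=v$ and $w_i=(I-P_i)w_{i-1}$. The orthogonal splitting
$$v-w_i=P_iv+(I-P_i)(v-w_{i-1})$$
gives $\|v-w_i\|^2\le\sum_{j\le i}\|P_jv\|^2$. Hence
$$1-\|w_m\|^2=\sum_i\|P_iw_{i-1}\|^2\le2\sum_i\bigl(\|P_iv\|^2+\|v-w_{i-1}\|^2\bigr)\le2m\lambda_y.$$
Taking the infimum over $y$ proves the upper bounds.

Finally, if $F$ is a convex polynomial, then $q(t)=\|v\|_{y+tv}^2$ is a nonnegative polynomial of degree at most $r-2$. Expand it in the Legendre polynomials of $[0,1]$, which are bounded by $1$ and have squared norms $1/(2j+1)$. This gives
$$q(0)\le\sum_{j=0}^{r-2}(2j+1)\int_0^1q\,dt=(r-1)^2\langle F'(y+v)-F'(y),v\rangle.\qquad∎$$

### 5.2. Elliptic problems with unbounded coefficients

Consider
$$-\nabla\cdot(\rho(|\nabla u|)\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,$$
where $\Omega\subset\mathbb R^d$ is a bounded Lipschitz polyhedron and $f\in L^1(\Omega)$. Assume that $\rho\in C^1[0,\infty)$ is nondecreasing and $\rho(0)>0$. The energy is
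$$F(v)=\int_\Omega\bigl(W(\nabla v)-fv\bigr),\qquad W(\xi)=\int_0^{|\xi|}\rho(t)\,t\,dt.$$

We use the two-level decomposition of [5, §5.1], with overlap proportional to $H$. The spaces $V=S_0^h$ and $V_1=S_0^H$ consist of continuous piecewise linear functions on nested quasi-uniform simplicial meshes, with maximal diameters $h$ and $H$. The spaces $V_2,\dots,V_m$ correspond to the colours of the subdomains.

We need only a Lipschitz partition of unity $\theta_2,\dots,\theta_m\ge0$ such that $|\nabla\theta_i|\le C/H$ and $I_h(\theta_iv)\in V_i$ for $v\in V$. Here $I_h$ is nodal interpolation. Constants $C$ depend only on $\Omega$, $m$, the mesh regularity and the constant in the bound for $\nabla\theta_i$.

**Theorem 5.2.** *Suppose that the discrete solution satisfies $|\nabla u|\le R$, with $R>0$. Suppose also that $t\rho'(t)\le\nu\rho(t)$ at all values $t$ taken by $|\nabla y|$ for $y\in V$ with $E(y)\le2E_0$. Then (2.4), and hence (3.1), holds with*
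$$\frac1\mu=C(1+\nu)\frac{\rho(2R)}{\rho(0)}.$$
*If $t\rho'(t)\le\nu\rho(t)$ for all $t\ge0$, then Theorem 4.1(b) also applies, with $k=1/(2+2\nu)$.*

*Proof.* Differentiation gives
$$W''(\xi)\le\bigl(\rho(|\xi|)+|\xi|\rho'(|\xi|)\bigr)I.\tag{5.1}$$
With $\rho_1=\rho(|\xi|)$ and $\rho_2=\rho(|\eta|)$, monotonicity of $\rho$ gives
$$\begin{aligned}(\rho_1\xi-\rho_2\eta)\cdot(\xi-\eta)&=\tfrac12(\rho_1+\rho_2)|\xi-\eta|^2+\tfrac12(\rho_1-\rho_2)(|\xi|^2-|\eta|^2)\\&\ge\tfrac12\rho_1|\xi-\eta|^2.\end{aligned}\tag{5.2}$$
These inequalities give the stated value of $k$. It remains to verify (2.6).

Extend $v=y-u$ by zero, and let $\mathcal M$ be the Hardy–Littlewood maximal function of $|\nabla v|$. Define $v_1\in S_0^H$ at an interior coarse node $z$ as the mean of $v$ over the ball $B(z,H)$. At a boundary node, the value $0$ is the mean over $B(z,H)\setminus\Omega$, a set of measure at least $H^d/C$.

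Let $x$ lie in a coarse element with vertex $z$. The potential estimate [6, Lemma 7.16], followed by summation over dyadic shells, gives
$$|v(x)-v_1(z)|\le C\int_{B(x,2H)}\frac{|\nabla v(x')|}{|x-x'|^{d-1}}\,dx'\le CH\mathcal M(x).$$
Therefore $|\nabla v_1|+H^{-1}|v-v_1|\le C\mathcal M$.

Put $w=v-v_1$, and $v_i=I_h(\theta_iw)$ for $i\ge2$. On a fine element $T$, the inverse inequality gives $|\nabla v_i|\le C(|\nabla w|+H^{-1}\max_T|w|)$. Also $\max_T|w|\le|w(x)|+h|\nabla w|$ for $x\in T$. Thus
$$v=\sum_iv_i,\qquad |\nabla v_i|\le C\mathcal M\quad\text{almost everywhere}.\tag{5.3}$$

For $\tau\ge2R$, let $\Omega_\tau=\{|\nabla y|>\tau\}$. We have $|\nabla v|\le3\tau/2$ outside $\Omega_\tau$, and $|\nabla v|\ge\tau/2$ in $\Omega_\tau$. Split $\nabla v$ accordingly. The $L^2$ bound for the maximal operator gives
$$\int_{\Omega_\tau}\mathcal M^2\le C\tau^2|\Omega_\tau|+C\int_{\Omega_\tau}|\nabla v|^2\le C\int_{\Omega_\tau}|\nabla v|^2.$$
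Multiply by $\rho'(\tau)$ and integrate over $\tau\ge2R$. Then add $\rho(2R)$ times the inequality $\int\mathcal M^2\le C\int|\nabla v|^2$. We obtain
$$\int_\Omega\rho(|\nabla y|)\mathcal M^2\le C\int_\Omega\max\{\rho(2R),\rho(|\nabla y|)\}|\nabla v|^2\le C\frac{\rho(2R)}{\rho(0)}\int_\Omega\rho(|\nabla y|)|\nabla v|^2.$$
Together with (5.1)–(5.3), this proves (2.6). ∎

**Example 5.1.** For $\rho(t)=(1+t^2)^{(s-2)/2}$ with $s>2$, take $\nu=s-2$. If $|\nabla u|\le R$ uniformly in $h$, both algorithms contract with factors independent of $h$, $H$ and $u^0$. Here $F'$ is not globally Lipschitz, and no gradient bound is assumed for the iterates.

**Example 5.2.** Let $\rho(t)=\exp(t^2/2)$, so that $t\rho'/\rho=t^2$. The integrand of $E(y)=D(y,u)$ is nonnegative. Restricting it to one element gives $W(\nabla y)\le C(R)(1+E_0h^{-d})$ whenever $E(y)\le2E_0$. Hence the additive algorithm contracts with a factor at most
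$$1-\frac{c(R)\,\alpha_{\min}}{\log(2+E_0h^{-d})}.$$

### 5.3. Limits of the estimates

**Proposition 5.3.** *There are no constants $C,\varepsilon>0$ for which Theorem 3.1(b) remains true with $Cm^{1-\varepsilon}$ in place of $c_m$.*

*Proof.* Fix an even integer $s\ge4$. Let $V=\mathbb R^m$, let the $V_i$ be the coordinate axes, and take $\alpha_i=1/m$. For $\eta>0$, write $Y=(\eta,y)\in\mathbb R^{m+1}$ and put
$$F(y)=\tfrac12\|Y\|_s^2+\tfrac\eta2|y|^2-\sum_iy_i.$$
Let $\Theta_Y=\|Y\|_s^{2-s}\operatorname{diag}(|y_i|^{s-2})$. Differentiation and the Cauchy–Schwarz inequality show that the Hessian of the first term lies between $\Theta_Y$ and $(s-1)\Theta_Y$. Hence $\lambda\ge1/(s-1)$.

Moreover, with positive constants depending only on $s$,
$$\int_0^1v^T\Theta_{Y+t(0,v)}v\,dt\ge c\,(\|Y\|_s+\|v\|_s)^{2-s}\sum_i(|y_i|+|v_i|)^{s-2}v_i^2\ge c'\,v^T\Theta_Yv.$$
The last step is immediate if $\|v\|_s\le\|Y\|_s$. Otherwise the middle expression is at least a constant times $\|v\|_s^2$, and $\|v\|_s^2\ge v^T\Theta_Yv$ by Hölder's inequality. Thus (2.5) holds with $k=k(s)$. By the proof of Theorem 5.1, (2.4) holds with some $\mu(s)>0$ independent of $m$ and $\eta$.

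Take $u^0=0$ and let $\eta\to0$. The local minimisers tend to the unit vectors, and $F'(0)=-(1,\dots,1)$. Convexity gives $\limsup(E_0-E_1)\le1$, while $E_0\to\frac12m^{2-2/s}$. A constant replacing $c_m$ in (3.1) must therefore be at least $\frac14\mu(s)\,m^{1-2/s}$. Choose $s>2/\varepsilon$ and let $m\to\infty$. ∎

The last result shows that fast convergence of every linearisation does not by itself imply fast nonlinear convergence. The construction reveals one coordinate per step, as in Nesterov's lower bounds [11].

**Proposition 5.4.** *For every $\varepsilon\in(0,1)$ there is $q$ with the following property. For every integer $J\ge8$ there are $F\in C^2(\mathbb R^J)$, a splitting $\mathbb R^J=V_1\oplus V_2$ and an initial value such that*
$$\lambda\ge1-\varepsilon,\qquad \tfrac12I\le F''\le J^qI,$$
*and Algorithm 2.2 satisfies $E_n\ge E_0/2>0$ for all $n\le J/8$. From the same initial value, Algorithm 2.1 satisfies $E_1\ge(1-3/(2J-5))E_0$.*

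These functions satisfy (2.5) with $k=J^{-q}/2$. So the dependence on $k$ in Theorem 5.1 cannot be removed, or replaced by a power of $\log(1/k)$.

*Proof.* *A function of two variables.* Put $\beta=\varepsilon^2/2$ and $Z_*=J+2$. Choose $C^2$ functions on $\mathbb R$ as follows.

- $a(Z)=\max\{Z,0\}^3$ for $Z\le2Z_*$, and $a\ge1$ for $Z\ge2Z_*$. The functions $a,a',a''$ are bounded by $CZ_*^3$.
- $w(Y)=Y^{-\beta}$ for $Y\ge\frac12$, and $w\ge1$ for $Y\le\frac12$. The functions $w,w',w''$ are bounded.
- $0\le\varphi_1''\le T$, with $\varphi_1=0$ for $Z\le Z_*$ and $\varphi_1''=T$ for $Z\ge2Z_*$.
- $0\le\varphi_2''\le T$, with $\varphi_2=0$ for $Y\ge1$ and $\varphi_2''=T$ for $Y\le\frac12$.

Let $\psi(Z,Y)=a(Z)w(Y)+\varphi_1(Z)+\varphi_2(Y)$, where $T=C_\beta Z_*^6$ and $C_\beta$ is large. For $Z>0$ we have
$$\psi_{ZZ}\ge\frac23\,\frac{w\,a'^2}a,\qquad \psi_{YY}\ge\Bigl(1+\frac1\beta\Bigr)\frac{a\,w'^2}w.$$
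The first inequality follows from the formula for $a$ when $Z\le2Z_*$, and from the size of $T$ otherwise. The second follows in the same way, by considering $Y\ge\frac12$ and $Y\le\frac12$. For $Z\le0$, the Hessian of $\psi$ is diagonal and nonnegative. Thus $\psi$ is convex, and everywhere
$$\psi_{ZY}^2\le\varepsilon^2\psi_{ZZ}\psi_{YY}.\tag{5.4}$$

*The coupling.* Let $V_1$ and $V_2$ be spanned by the unit vectors $e_l$ with odd and even $l$, respectively. Put $x_n=e_{n-1}+e_n$ for $2\le n\le J$, and define $Y_*$ by $Y_*^\beta=100J^2Z_*^3$.

For $1\le j\le J$, define linear functionals $Z_j$ and $Y_j$ as follows.

- If $l-j$ is even, then $Y_j(e_l)=0$, and $Z_j(e_l)$ is $0$, $1$ or $Z_*$ according as $l<j$, $l=j$ or $l>j$.
- If $l-j$ is odd, then $Z_j(e_l)=0$, and $Y_j(e_l)$ is $1$ or $Y_*$ according as $l<j$ or $l>j$.

Set $\Psi=\frac13\sum_j\psi(Z_j,Y_j)$. At $x_n$, the argument of the $j$th term is $(0,1)$ for $j>n$, and $(1,1)$ for $j=n$. For $j<n$ it is $(1,Y_*)$ or $(Z_*,Y_*)$.

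The terms with $j>n$ vanish at $x_n$, together with their gradients. Those with $j<n$ have total value at most $1/100$, and total gradient of norm at most $2J^{3/2}Z_*^3Y_*^{-\beta}\le1/50$. Let $p_n$ be the restriction of $\Psi'(x_n)$ to the subspace containing $e_n$, and put $p_1=Z_1$. Then
$$|p_n-Z_n|\le\tfrac1{50},\qquad 0\le\Psi(x_n)\le\tfrac12.$$

*The terms on the subspaces.* On the subspace containing $e_n$, define
$$Q_n(v)=-n-\langle p_n,v-e_n\rangle+\tfrac14|v-e_n|^2.$$
If $l\ne n$ has the parity of $n$, then
$$Q_n(e_l)\le-n-Z_n(e_l)+1.6\le-l-0.4=Q_l(e_l)-0.4.$$
The functions $Q_n-\frac14|v|^2$ are affine, with gradients of norm at most $CJ^{3/2}$. Hence the maximum of the $Q_n$ belonging to $V_i$ equals $Q_l$ within distance $cJ^{-3/2}$ of each $e_l\in V_i$, for some $c\in(0,1)$.

Convolve this maximum with a smooth even product mollifier supported in a cube of diameter $cJ^{-3/2}$, and call the result $F_i$. Then $F_i''\ge\frac12I$, and $F_i''$ is bounded by a fixed power of $J$. Near $e_l$, the difference $F_i-Q_l$ is a constant in $[0,\frac1{16}]$. Define
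$$F(v_1+v_2)=F_1(v_1)+F_2(v_2)+\Psi(v_1+v_2).$$

*Verification.* The Hessian bounds hold with $q$ depending only on $\varepsilon$. By (5.4) and the Cauchy–Schwarz inequality,
$$|\langle F''(y)v_1,v_2\rangle|\le\varepsilon\|v_1\|_y\|v_2\|_y.$$
Thus $\|v_1\|_y^2+\|v_2\|_y^2\le(1-\varepsilon)^{-1}\|v_1+v_2\|_y^2$, which gives $\lambda\ge1-\varepsilon$.

By construction, $F'(x_n)$ vanishes on the subspace containing $e_n$. For $n\ge3$, this subspace also contains $x_n-x_{n-1}$. Starting from $u^0=x_2$, Algorithm 2.2 therefore produces $u^n=x_{2n+2}$ as long as $2n+2\le J$.

Since $0\le F(x_n)+2n-1\le1$, we have
$$E_0\ge F(x_2)-F(x_J)\ge2J-5,\qquad E_0-E_n\le4n+1.$$
This proves the multiplicative assertion. A step of Algorithm 2.1 from $x_2$ stays in $x_2+V_1$, so it gains at most $F(x_2)-F(x_3)\le3$. ∎

## 6. Conclusion

For twice differentiable convex functionals of superlinear growth, the Newton decrement inequality (2.4) is enough for linear convergence of the additive method with exact solves. It is also enough for the multiplicative method with two subspaces. Adding the one-sided condition (2.5) covers any number of subspaces. For finite-dimensional problems with positive definite Hessians, that condition also reduces the worst-case rate to linear Schwarz theory, up to constants depending on $k$, $m$ and the relaxation parameters. The dependence on $m$ in the additive estimate is optimal up to a factor $m^{o(1)}$. The best powers of $k$, and the best power of $m$ in the multiplicative estimate, are not determined here.
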